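\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathrsfs,enumerate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\emptyset}{\varnothing}

\begin{document}

\title[Marginals of orders $k$ and $2k$ locate the threshold]{Marginals of orders $k$ and $2k$ locate the threshold\\ of a family of $k$-sets up to a constant}
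\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mossel, Niles-Weed, Sun, and Zadik (2022) derived the spread lemma from a truncated second moment bound on a likelihood ratio. For a family of sets of size at most $k$, the first two moments of this ratio involve only the $k$-point and $2k$-point marginals of the random set. We ask whether these marginals already determine the true threshold of the family, which the spread lemma can miss by a factor $\log k$.

We show that they do, up to a universal constant and with no spread assumption. Any $2k$-wise independent set of density $Cq$ is at least $0.99$ times as likely to contain a member of the family as any $k$-wise independent set of density $q$. Neither $k$ nor $2k$ can be lowered by one. Consequently, the logarithm in the fractional Kahn--Kalai theorem disappears if covers may put weights of either sign on sets of size at most $k$. We also show that for each $\delta>0$ the direct second moment method succeeds within a factor $C_\delta$ of the threshold, when it is applied to a suitable polynomial of degree at most $(1+\delta)k$.
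\end{abstract}

\maketitle

\section{Introduction}

This note asks how much a first or second moment calculation can know about the threshold of a family of sets. Our starting point is the spread lemma, which underlies the improved sunflower bounds (\cite{ALWZ}) and the fractional Kahn--Kalai theorem (\cite{FKNP}). It says that if a family of sets of size at most $k$, with $k\ge2$, supports an $R$-spread probability measure, then a binomial random set of density $C(\log k)/R$ is likely to contain one of its members. Some families need the logarithm and others do not, and the parameter $R$ does not tell them apart.

Mossel, Niles-Weed, Sun, and Zadik (\cite{MNSZ}) proved the lemma by studying the likelihood ratio $\cZ$ between a planted and a null model. They observed that the direct second moment method fails for $\cZ$, and used a truncated second moment in its place. Now $\cZ$ is a polynomial of degree at most $k$, so its first and second moments depend only on marginals of orders $k$ and $2k$. Sheshadri (\cite{She}) has recently shown that $2k$-wise independence does suffice for a spread lemma; see also \cite{CFMSY25,CFMSY26}.

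Here we remove the spread hypothesis and treat both sides of the threshold. For an arbitrary family, marginals of order $k$ certify the true threshold from below, and marginals of order $2k$ certify it from above, each up to a universal constant. The proof chooses a prior whose likelihood ratio is seldom very small under the \emph{null} model, and then approximately inverts that ratio by a polynomial of low degree.

\subsection{The comparison theorem}

Let $X$ be a finite set, let $k\ge1$ be an integer, and let $\sA$ be a collection of subsets of $X$ of size at most $k$. We write $\cF=\langle\sA\rangle$ for the family of all subsets of $X$ that contain a member of $\sA$. Let $\Q_p$ be the product measure on subsets of $X$ with marginals $p$. All densities in this note lie in $(0,1)$.

\begin{definition}\label{d:indep}
A random subset $\bV$ of $X$ is \emph{$t$-wise independent with density $p$} if
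\[
\PP(S\subseteq\bV)=p^{|S|}\qquad\text{for all $S\subseteq X$ with $|S|\le t$.}
\]
\end{definition}

Nothing is assumed about larger sets $S$. Our main result compares two such random sets.

\begin{theorem}[comparison theorem]\label{thm:main}
There are universal constants $C,c>0$ with the following property. Let $\sA$ consist of sets of size at most $k$. If $\bW$ is $k$-wise independent with density $q$, and $\bV$ is $2k$-wise independent with density $p\ge q$, then
\[
\PP(\bV\in\cF)\ge\bigg(1-\Big(\frac{Cq}{p}\Big)^{ck}\bigg)\,\PP(\bW\in\cF)\,.
\]
\end{theorem}

The error is relative, so the theorem also applies to events of very small probability. Either set may be taken fully independent, and this gives statements about thresholds.

Suppose that $\sA\ne\emptyset$ and $\emptyset\notin\sA$. The \emph{threshold} $p_c$ is defined by $\Q_{p_c}(\cF)=1/2$. Consider weights $(c_S)_{|S|\le k}$ such that
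\begin{equation}\label{e:cover}
\sum_{S\subseteq Y}c_S\ge\one\{Y\in\cF\}\quad\text{for all }Y\subseteq X\,,
\qquad\quad \sum_S c_S\,q^{|S|}\le\frac12\,.
\end{equation}
The supremum of the $q$ for which \eqref{e:cover} has a nonnegative solution is Talagrand's fractional expectation threshold $q_f$ (\cite{Tala}). For $k\ge2$ one has $q_f\le p_c\le Cq_f\log k$ by \cite{FKNP}, and the logarithm is needed in general. Let $q_\pm$ be the same supremum with the $c_S$ allowed to be arbitrary real numbers.

\begin{corollary}\label{cor:threshold}
There is a universal constant $C$ such that the following hold for every nonempty collection $\sA$ of nonempty sets of size at most $k$.
\begin{enumerate}[(a)]
\item A $2k$-wise independent set with density at least $Cp_c$ lies in $\cF$ with probability at least $0.9$.
\item A $k$-wise independent set with density at most $p_c/C$ lies in $\cF$ with probability at most $0.1$.
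\item We have $q_\pm\le p_c\le Cq_\pm$.
\end{enumerate}
\end{corollary}

For each fixed $k\ge2$, part (a) is false with $2k-1$ in place of $2k$, and part (b) is false with $k-1$ in place of $k$, whatever the constant (\S\ref{ss:blocks}). If we allow a larger multiple of $k$ in the order of independence, then the ratio of the densities can be taken close to one.

\begin{theorem}\label{thm:sharp}
There is a universal constant $C$ with the following property. Let $\sA$ consist of sets of size at most $k$, and let $t\ge4001k$. If $\bW$ and $\bV$ are $t$-wise independent with densities $q\le p$ respectively, then
\[
\PP(\bV\in\cF)\ge\bigg(1-\Big(\frac{Ct}{k}\Big)^{2k}\Big(\frac qp\Big)^{t/15}\bigg)\,\PP(\bW\in\cF)\,.
\]
\end{theorem}

In particular, a sharp threshold remains sharp, and stays in the same place, whenever $t/k\to\infty$. Our last result returns to the direct second moment method discussed in \cite[\S3.2]{MNSZ}.

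\begin{theorem}\label{thm:direct}
For each $\delta\in(0,1]$ there is a constant $C_\delta$ with the following property. Let $\sA$ be a nonempty collection of nonempty sets of size at most $k$, and let $C_\delta p_c\le p<1$. Then there is a nonzero function $G:2^X\to\mathbb{R}$, a polynomial of degree at most $(1+\delta)k$ in the indicators of the elements, which vanishes outside $\cF$ and satisfies
\[
\E_{\Q_p}(G^2)\le\frac{10}{9}\,(\E_{\Q_p}G)^2\,.
\]
\end{theorem}

This fails for $\delta=0$, as the perfect matching example of \cite{MNSZ} shows. Section~\ref{s:proof} contains the proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:threshold}, and Theorem~\ref{thm:sharp}. In Section~\ref{s:comments} we discuss earlier work, prove Theorem~\ref{thm:direct}, and give the examples. No constant has been optimized.

\section{Proof of Theorem~\ref{thm:main}}\label{s:proof}

The argument rests on the case where $\bW$ is fully independent, with an additive error.

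\begin{theorem}\label{thm:medium}
Let $\sA$ consist of sets of size at most $k$. If $\bV$ is $2k$-wise independent with density $p$, then for every $r\le p$,
\[
\PP(\bV\in\cF)\ge\Q_r(\cF)-500^k(r/p)^{k/48}\,.
\]
\end{theorem}

We prove this in \S\S\ref{ss:poly}--\ref{ss:trunc}. We then use it to relax the independence of $\bW$, first to order $O(k)$ in \S\ref{ss:limited}, and then to order $k$ in \S\ref{ss:small}. The additive errors are made relative in \S\ref{ss:main}.

\subsection{Polynomials and thinning}\label{ss:poly}

A union of $n$ independent samples from $\Q_{p/n}$ is a binomial random set of density at most $p$. Hence every increasing family $\mathcal G$ satisfies
\begin{equation}\label{e:union}
1-\Q_p(\mathcal G)\le\big(1-\Q_{p/n}(\mathcal G)\big)^n\,.
\end{equation}

Every $f:2^X\to\mathbb{R}$ is a unique linear combination of the functions $Y\mapsto\one\{S\subseteq Y\}$, and its \emph{degree} is the largest $|S|$ that occurs. If $\deg f\le t$ and $\bV$ is $t$-wise independent with density $p$, then $\E f(\bV)=\E_{\Q_p}f$. We write $\|f\|_p$ for the norm in $L^2(\Q_p)$; the subscript is always a density. The functions
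\[
\chi^p_S(Y)=\prod_{x\in S}\Big(\frac{\one\{x\in Y\}}{p}-1\Big)
\]
form an orthogonal basis of $L^2(\Q_p)$, with $\|\chi^p_S\|_p^2=\lambda_p^{|S|}$ for $\lambda_p=(1-p)/p$. Truncations will always be taken at the density called $q$: for $f=\sum_Sf_S\chi_S^q$, we let $f^{\le j}$ be the part of the sum with $|S|\le j$, and put $f^{>j}=f-f^{\le j}$.

For $q\le p$, to \emph{thin} a set from density $p$ to density $q$ is to keep each of its elements independently with probability $q/p$. This preserves $t$-wise independence. Let $(Tf)(Y)$ be the expected value of $f$ on the thinning of $Y$. Then $T\chi^q_S=\chi^p_S$, so $T$ preserves degrees and $\E_{\Q_p}Tf=\E_{\Q_q}f$. Since $\lambda_p/\lambda_q\le q/p$, we have
\begin{equation}\label{e:damp}
\|Tf\|_p^2\le\|f^{\le j}\|_q^2+(q/p)^{j+1}\|f^{>j}\|_q^2\qquad\text{for all integers }j\ge0\,.
\end{equation}
Moreover, if $f$ vanishes outside $\cF$ then so does $Tf$, because $\cF$ is increasing.

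For a nonnegative measure $\pi$ on $\sA$, write $\pi[S]=\sum_{A\supseteq S}\pi(A)$. We call $\pi$ \emph{$R$-spread} if $\pi[S]\le R^{-|S|}$ for all $S\subseteq X$. The total mass $\pi[\emptyset]$ is then at most one, and we allow it to be smaller. As in \cite{MNSZ}, define
\begin{equation}\label{e:Z}
\cZ_{\pi,q}(Y)=\sum_{A\in\sA}\frac{\pi(A)\one\{A\subseteq Y\}}{q^{|A|}}=\sum_S\pi[S]\,\chi^q_S(Y)\,.
\end{equation}
If $\pi$ has mass one, this is the likelihood ratio with respect to $\Q_q$ of the planted model, in which a sample of $\pi$ is added to a sample of $\Q_q$. In all cases it has degree at most $k$ and vanishes outside $\cF$.

We need to control multiplication by $\cZ_{\pi,q}$, uniformly in $q$. The next lemma applies to $\cZ_{\pi,q}$ and to each of its truncations, since $\pi[S]^2\le q^{|S|}\pi[S]$ when $\pi$ is $(1/q)$-spread.

\begin{lemma}\label{l:mult}
Let $\pi$ be a $(1/q)$-spread measure on $\sA$, and let $g=\sum_Sg_S\chi^q_S$ satisfy $g_S^2\le q^{|S|}\pi[S]$ for all $S$. If $\deg f\le D$, then
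\[
\|gf\|_q\le\big(10(1+D/k)\big)^k\,\|f\|_q\,.
\]
\end{lemma}

\begin{proof}
Put $\lambda=\lambda_q$ and $\chi=\chi^q$, and denote disjoint unions by juxtaposition. From $\chi_{\{x\}}^2=\lambda+(\lambda-1)\chi_{\{x\}}$, the coefficient of $\chi_U$ in $gf$ is
\[
\sum_{U=IKL}(\lambda-1)^{|K|}\sum_{J\subseteq X\setminus U}\lambda^{|J|}g_{IKJ}\,f_{LKJ}\,.
\]
Nonzero terms have $|IKJ|\le k$ and $|LKJ|\le D$, and so $|U|\le D+k$. Let
\[
b=\sum_{i\le k}\binom{D+k}{i}\le\big(e(1+D/k)\big)^k\,.
\]
A set of size at most $D+k$ has at most $2^kb$ ordered partitions into three parts whose first two parts have total size at most $k$. This bounds the number of relevant partitions $U=IKL$. Apply the Cauchy--Schwarz inequality over these partitions, and then over the sets $J$ with $|KJ|\le k$. Using $|\lambda-1|\le1/q$, we obtain
\[
\|gf\|_q^2\le2^kb\sum_K q^{-2|K|}
\bigg(\sum_{I,J}\lambda^{|IJ|}g_{IKJ}^2\bigg)
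\bigg(\sum_{L,J:\,|KJ|\le k}\lambda^{|LKJ|}f_{LKJ}^2\bigg),
\]
where in each bracket the two sets range over disjoint subsets of $X\setminus K$. As $\lambda q\le1$, the first bracket is at most
\[
q^{|K|}\sum_{I,J}\pi[IKJ]\le3^kq^{|K|}\pi[K]\le3^kq^{2|K|}\,.
\]
The second bracket, summed over $K$, is at most $2^kb\|f\|_q^2$ by the same count of partitions. Therefore $\|gf\|_q^2\le12^kb^2\|f\|_q^2$, and it remains to note that $e\sqrt{12}<10$.
\end{proof}

\subsection{The choice of prior}\label{ss:prior}

Fix a linear order on $\sA$. For $Y\in\cF$, let $a(Y)$ be the first member of $\sA$ contained in $Y$. Given a $k$-wise independent set $\bW$ with density $q$, define the \emph{prior of $\bW$} by
\[
\pi(A)=\PP\big(\bW\in\cF,\ a(\bW)=A\big)\,.
\]
This measure is $(1/q)$-spread: we have $\pi[S]\le\PP(S\subseteq\bW)$, and $\pi[S]=0$ when $|S|>k$. Put
\[
\sigma_A=\frac{\pi(A)}{q^{|A|}}\,,\qquad\Gamma(\bW)=\sum_{A\in\sA}q^{|A|}\sigma_A^{1/2}\,.
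\]
With $\sB_A=\{B\setminus A:B\in\sA\text{ precedes }A\}$, we can also write
\begin{equation}\label{e:sigma}
\sigma_A=\PP\big(\bW\setminus A\notin\langle\sB_A\rangle\,\big|\,A\subseteq\bW\big)\,.
\end{equation}
For a sample of $\Q_r$ this quantity equals $s_A(r)=1-\Q_r(\langle\sB_A\rangle)$.

The planting trick of \cite{MNSZ} says that a likelihood ratio is seldom small under the planted model. For the prior just defined there is a counterpart under the null model.

\begin{lemma}\label{l:null}
In the above setting, for every $\eta>0$,
\begin{equation}\label{e:null}
\PP\big(\bW\in\cF,\ \cZ_{\pi,q}(\bW)<\eta\big)\le\eta^{1/2}\,\Gamma(\bW)\,.
\end{equation}
Moreover, for every density $r$ and every integer $n\ge1$,
\begin{equation}\label{e:roots}
\sum_{A\in\sA}r^{|A|}s_A(r)^{1/n}\le n^k\,.
\end{equation}
In particular $\Gamma(\bW)\le2^k$ if $\bW$ is fully independent.
\end{lemma}

\begin{proof}
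On the event $\bW\in\cF$ we have $\cZ_{\pi,q}(\bW)\ge\sigma_{a(\bW)}$. Thus the left side of \eqref{e:null} is at most $\sum_{A:\sigma_A<\eta}q^{|A|}\sigma_A\le\eta^{1/2}\Gamma(\bW)$.

By \eqref{e:union} we have $s_A(r)^{1/n}\le s_A(r/n)$. The left side of \eqref{e:roots} is therefore at most $n^k\sum_A(r/n)^{|A|}s_A(r/n)=n^k\,\Q_{r/n}(\cF)$.
\end{proof}

\subsection{Truncated second moment calculation}\label{ss:trunc}

Fix $r\le p$ and $\delta\in(0,1]$. Only $\delta=1$ is needed until \S\ref{ss:direct}. Set
\[
q=\sqrt{rp}\,,\qquad d=\lfloor\delta k/3\rfloor\,,\qquad u=(r/p)^{\delta k/48}\le1\,,
\]
so that $(r/q)^{d+1}=(q/p)^{d+1}\le u^8$. Let $\pi$ be the prior of a sample of $\Q_r$, and let $\cZ=\cZ_{\pi,q}$. Since $\pi$ is $(1/r)$-spread, it is also $(1/q)$-spread, and
\begin{equation}\label{e:highcoef}
\pi[S]^2\le u^8q^{|S|}\pi[S]\qquad\text{for }|S|>d\,.
\end{equation}
Multiplying by $\lambda_q^{|S|}\le q^{-|S|}$ and summing gives
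\begin{equation}\label{e:high}
\|\cZ^{>d}\|_q^2\le u^8\sum_S\pi[S]\le2^ku^8\,.
\end{equation}
This is the analogue for degrees of the truncated second moment bound in \cite{MNSZ}. It shows that the large fluctuations of $\cZ$ come from $\cZ^{\le d}$. We now cancel them.

\begin{lemma}\label{l:inverse}
There is a function $f$ with $\deg f\le2d$ and $\|f\|_q\le u^{-3}$ such that $H=T(\cZ^{\le d}f)$ satisfies
\[
\|H-1\|_p^2\le1-\Q_r(\cF)+405^ku\,.
\]
\end{lemma}

\begin{proof}
Let $\cE=\{Y:\cZ(Y)\ge u^3\}$. Take $\bY\sim\Q_q$, and let $\bY'$ be its thinning to density $r$. By Lemma~\ref{l:null},
\[
\PP\big(\cZ_{\pi,r}(\bY')<u^2\big)\le1-\Q_r(\cF)+2^ku\,.
\]
Since $\E[\cZ_{\pi,r}(\bY')\,|\,\bY]=\cZ(\bY)$, Markov's inequality gives $\PP(\cZ_{\pi,r}(\bY')\ge u^2,\ \bY\notin\cE)\le u$. Hence
\begin{equation}\label{e:bad}
\Q_q(\cE^c)\le1-\Q_r(\cF)+3^ku\,.
\end{equation}

Let $w=1/\cZ$ on $\cE$ and $w=0$ elsewhere, and put $f=w^{\le2d}$. Then $0\le w\le u^{-3}$, so $\|f\|_q\le u^{-3}$. If $\deg\phi\le d$, then $w-f$ is orthogonal to $\cZ^{\le d}\phi$ in $L^2(\Q_q)$. Consequently
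\[
(\cZ^{\le d}f-1)^{\le d}=(\cZ^{\le d}w-1)^{\le d}=-\big(\one_{\cE^c}+\cZ^{>d}w\big)^{\le d}\,.
\]
The two functions in the last bracket have disjoint supports, so \eqref{e:high} yields
\[
\big\|(\cZ^{\le d}f-1)^{\le d}\big\|_q^2\le\Q_q(\cE^c)+2^ku^2\,.
\]
For the remaining degrees, Lemma~\ref{l:mult} with $D=2d\le k$ gives
\[
\big\|(\cZ^{\le d}f-1)^{>d}\big\|_q^2\le\|\cZ^{\le d}f\|_q^2\le400^ku^{-6}\,.
\]
By \eqref{e:damp} we conclude that $\|H-1\|_p^2\le\Q_q(\cE^c)+(2^k+400^k)u^2$. Now apply \eqref{e:bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:medium}]
Take $\delta=1$, let $f$ and $H$ be as in Lemma~\ref{l:inverse}, and put $G=T(\cZ f)$. The function $G$ vanishes outside $\cF$, and $(1-H)^2+2|H|\ge1$ everywhere. Hence
\begin{equation}\label{e:pointwise}
\one_{\cF^c}\le(1-H)^2+2|G-H|\,.
\end{equation}
We take expectations at $\bV$. Since $\deg H\le3d\le k$, the first term contributes exactly $\|H-1\|_p^2$. For the second, let $\bV'$ be the thinning of $\bV$ to density $q$. It is $2k$-wise independent, and each of $\cZ^{>d}$ and $f$ has degree at most $k$. By the Cauchy--Schwarz inequality and \eqref{e:high},
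\[
\E|(G-H)(\bV)|\le\E\big|\cZ^{>d}(\bV')f(\bV')\big|\le\|\cZ^{>d}\|_q\|f\|_q\le2^{k/2}u\,.
\]
Thus $\PP(\bV\notin\cF)\le1-\Q_r(\cF)+(405^k+3^k)u$, which implies the theorem.
\end{proof}

\subsection{Priors under limited independence}\label{ss:limited}

Full independence entered the bound on $\Gamma(\bW)$ through \eqref{e:union}. We can now dispense with it, by applying Theorem~\ref{thm:medium} to each of the collections $\sB_A$.

\begin{lemma}\label{l:gamma}
If $\bW$ is $4001k$-wise independent with density $q$, then $\Gamma(\bW)\le2^{483k}$.
\end{lemma}

\begin{proof}
Let $m=2000k$, and let $r_j=2^{-480j}q$ for $j\ge1$. Conditional on $A\subseteq\bW$, the set $\bW\setminus A$ is a $2m$-wise independent subset of $X\setminus A$ with density $q$. The members of $\sB_A$ have size at most $m$. So \eqref{e:sigma} and Theorem~\ref{thm:medium}, with $m$ in place of $k$, give
\[
\sigma_A\le s_A(r_j)+\big(500\cdot2^{-10j}\big)^m\le s_A(r_j)+2^{-jm}\,.
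\]
Let $\sA_j$ consist of the $A$ with $2^{1-jm}<\sigma_A\le2^{1-(j-1)m}$. These classes contain every $A$ with $\sigma_A>0$. For $A\in\sA_j$ the last display implies $\sigma_A\le2s_A(r_j)$, and so
\[
\sigma_A^{1/2}\le\big(2^{1-(j-1)m}\big)^{1/4}\big(2s_A(r_j)\big)^{1/4}=\sqrt2\cdot2^{-500(j-1)k}s_A(r_j)^{1/4}\,.
\]
We also have $q^{|A|}\le2^{480jk}r_j^{|A|}$. Applying \eqref{e:roots} with $n=4$ in each class, we find
\[
\Gamma(\bW)\le\sqrt2\cdot4^k\sum_{j\ge1}2^{480jk-500(j-1)k}\le2^{483k}\,.\qedhere
\]
\end{proof}

Next we invert $\cZ$ under the law of $\bW$ itself. The resulting polynomial can be used for any other sufficiently independent set.

\begin{lemma}\label{l:transfer}
Let $t\ge4001k$ and $C_0=2^{242}$. If $\bW$ and $\bV$ are $t$-wise independent with densities $q\le p$ respectively, then
\[
\PP(\bV\in\cF)\ge\PP(\bW\in\cF)-(C_0t/k)^{2k}(q/p)^{t/15}\,.
\]
\end{lemma}

\begin{proof}
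In this proof let $u=(q/p)^{t/15}$, let $\pi$ be the prior of $\bW$, and let $\cZ=\cZ_{\pi,q}$. Put $\cE=\{Y:\cZ(Y)\ge u^2\}$ and $\alpha=\PP(\bW\in\cE)$. Lemmas~\ref{l:null} and \ref{l:gamma} give
\begin{equation}\label{e:alpha}
\alpha\ge\PP(\bW\in\cF)-2^{483k}u\,.
\end{equation}
Let $w=1/\cZ$ on $\cE$ and $w=0$ elsewhere, and let $D=\lfloor t/2\rfloor-k$. On functions of degree at most $D$, the law of $\bW$ and the measure $\Q_q$ define the same inner product. Let $f$ be the orthogonal projection of $w$ onto these functions, taken with respect to the law of $\bW$. Then $\|f\|_q\le u^{-2}$.

If $\deg\phi\le D-k$, then $\deg(\cZ\phi)\le D$, and so
\[
\E_{\Q_q}(\cZ f\phi)=\E\big[(\cZ f\phi)(\bW)\big]=\E\big[(\cZ w\phi)(\bW)\big]=\E\big[\one\{\bW\in\cE\}\phi(\bW)\big]\,.
\]
The choice $\phi=1$ shows that $\E_{\Q_q}(\cZ f)=\alpha$. The choice $\phi=(\cZ f)^{\le D-k}$ shows, by the Cauchy--Schwarz inequality, that $\|\phi\|_q^2\le\alpha^{1/2}\|\phi\|_q$. Together with Lemma~\ref{l:mult}, this gives
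\[
\big\|(\cZ f)^{\le D-k}\big\|_q^2\le\alpha\,,\qquad\|\cZ f\|_q^2\le(5t/k)^{2k}u^{-4}\,.
\]

Now let $G=T(\cZ f)$. It vanishes outside $\cF$ and has degree at most $t/2$. Since $D-k+1\ge t/3$, we have $(q/p)^{D-k+1}\le u^5$. Hence, using \eqref{e:damp},
\[
\E G(\bV)=\alpha\,,\qquad\E\big[G(\bV)^2\big]\le\alpha+\xi\,,\qquad\text{where }\xi=(5t/k)^{2k}u\,.
\]
The Cauchy--Schwarz inequality gives $\PP(\bV\in\cF)\ge\alpha^2/(\alpha+\xi)\ge\alpha-\xi$. The lemma follows from \eqref{e:alpha}, as $2^{483k}+(5t/k)^{2k}\le(C_0t/k)^{2k}$.
\end{proof}

\subsection{Reduction to small sets}\label{ss:small}

To reach $k$-wise independence we use one round of the fragmentation argument of Park and Pham (\cite{PP}). The large fragments are handled by a union bound, and the small ones by Lemma~\ref{l:transfer}.

\begin{lemma}\label{l:first}
There is a universal constant $C_1$ such that if $\bW$ is $k$-wise independent with density $q$, then for every density $r\ge q$,
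\[
\Q_r(\cF)\ge\PP(\bW\in\cF)-C_1^k(q/r)^{k/4001}\,.
\]
\end{lemma}

\begin{proof}
Taking $C_1\ge2$, we may assume that $2q\le r$. For $Y\subseteq X$, let $\sM(Y)$ consist of the inclusion-minimal members of $\{A\setminus Y:A\in\sA\}$. Let $\bY,\bY'\sim\Q_{r/2}$ be independent of each other and of $\bW$. We first check that
\begin{equation}\label{e:PP}
\E\sum_{B\in\sM(\bY)}(r/2)^{|B|}\le2^k\,.
\end{equation}
If $B\in\sM(Y)$, then $B$ is disjoint from $Y$, so $\Q_{r/2}(Y)(r/2)^{|B|}\le\Q_{r/2}(Y\cup B)$. Also $Y\cup B\in\cF$ and $a(Y\cup B)\setminus Y\subseteq B$. Minimality forces equality, so that $B\subseteq a(Y\cup B)$. A given set therefore arises as $Y\cup B$ from at most $2^k$ pairs $(Y,B)$, and \eqref{e:PP} follows.

Let $\ell=\lfloor k/4001\rfloor$, and let $\cF_Y$ be the increasing family generated by the members of $\sM(Y)$ of size at most $\ell$. If $\bW\in\cF$, then $\bW$ contains a member of $\sM(\bY)$. All these members have size at most $k$, so a union bound and \eqref{e:PP} give
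\[
\PP(\bW\in\cF)\le\PP(\bW\in\cF_{\bY})+2^k(2q/r)^{\ell+1}\,.
\]
If $\ell\ge1$, condition on $\bY$ and apply Lemma~\ref{l:transfer} with $(\ell,k)$ in place of $(k,t)$. Since $(C_0k/\ell)^{2\ell}\le(eC_0)^{2k}$, we get
\[
\PP(\bW\in\cF_{\bY})\le\PP(\bY'\in\cF_{\bY})+(eC_0)^{2k}(2q/r)^{k/15}\,.
\]
This also holds if $\ell=0$, since $\cF_{\bY}$ is then either empty or all of $2^X$. Finally, $\bY'\in\cF_{\bY}$ implies $\bY\cup\bY'\in\cF$, an event of probability at most $\Q_r(\cF)$. Both exponents $\ell+1$ and $k/15$ are at least $k/4001$, and the lemma follows.
\end{proof}

\subsection{Proof of main theorem}\label{ss:main}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:sharp}]
In the setting of Theorem~\ref{thm:main}, write $\alpha=\PP(\bW\in\cF)$ and $\beta=\PP(\bV\in\cF)$. We may assume $\alpha>\beta$. Theorem~\ref{thm:medium} and Lemma~\ref{l:first}, both with $r=\sqrt{pq}$, give
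\[
\alpha-\beta\le\varepsilon\,,\qquad\text{where }\varepsilon=(500+C_1)^k(q/p)^{k/8002}\,.
\]
The bound $\varepsilon$ does not depend on $X$ or $\sA$. Take $M$ disjoint copies of $X$, each with a copy of $\sA$, and place independent copies of $\bW$ (respectively $\bV$) on them. The union of the copies of $\sA$ consists of sets of size at most $k$, and the orders of independence and the densities are unchanged. Therefore
\[
(1-\beta)^M-(1-\alpha)^M\le\varepsilon\qquad\text{for all }M\ge1\,.
\]
Choose $M=\lfloor1/\alpha\rfloor$. Then $M\alpha\ge1/2$ and $(1-\alpha)^{M-1}\ge(1-1/M)^{M-1}\ge1/e$, with the convention $0^0=1$. Hence
\[
\varepsilon\ge M(\alpha-\beta)(1-\alpha)^{M-1}\ge\frac{\alpha-\beta}{2e\alpha}\,,
\]
and so $\beta\ge(1-6\varepsilon)\alpha$. This proves Theorem~\ref{thm:main} with $c=1/8002$. The same argument, with $\varepsilon$ the error in Lemma~\ref{l:transfer}, proves Theorem~\ref{thm:sharp}.
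\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The factor in Theorem~\ref{thm:main} is at least $0.99$ once $p/q$ exceeds a universal constant. By \eqref{e:union} we have $\Q_{4p_c}(\cF)\ge15/16$ if $4p_c<1$, and $\Q_{p_c/10}(\cF)\le1-2^{-1/10}<0.07$. Taking $\bW\sim\Q_{4p_c}$ gives (a), and taking $\bV\sim\Q_{p_c/10}$ gives (b).

A solution of \eqref{e:cover} implies $\Q_q(\cF)\le1/2$, so $q_\pm\le p_c$. Conversely, minimize $\sum_Sc_Sq^{|S|}$ over real weights satisfying the first condition in \eqref{e:cover}. By linear programming duality (see also \cite[Proposition~4]{BGP}), the minimum equals the maximum of $\PP(\bW\in\cF)$ over $k$-wise independent sets $\bW$ with density $q$. By (b), this is at most $0.1$ for $q=p_c/C$. This proves (c).
\end{proof}

\section{Comments}\label{s:comments}

\subsection{Comparison with earlier work}

The closest result is the $2k$-wise independent spread lemma of Sheshadri (\cite{She}), who also identified $2k$ as the sharp order of independence for it. A statement of that kind follows from Corollary~\ref{cor:threshold}(a) and the usual spread lemma, and we do not claim it as new. Other derandomized sunflower lemmas are proved in \cite{CFMSY25,CFMSY26}.

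Our results differ in that they refer to $p_c$ itself and include the opposite direction, parts (b) and (c) of the corollary. As an illustration, let $\sA$ consist of the squares of Hamilton cycles in $K_n$. There are at most $n^n$ of them, each with $k=2n$ edges, so an $R$-spread probability measure on $\sA$ has $R\le\sqrt n$. The spread lemma thus asks for density of order at least $(\log n)/\sqrt n$. However, $p_c\asymp1/\sqrt n$ by \cite{KNP}. Corollary~\ref{cor:threshold}(a) shows that every $4n$-wise independent graph of density $C/\sqrt n$ contains the square of a Hamilton cycle with probability at least $0.9$.

Thresholds under limited independence were studied by Alon and Nussboim (\cite{AN}) for particular graph properties, and by Benjamini, Gurel-Gurevich, and Peled (\cite{BGP}) for particular Boolean functions. The latter treat disjoint sets of size $k$ by a union bound under $k$-wise independence and by Chebyshev's inequality under $2k$-wise independence. Corollary~\ref{cor:threshold} says that, up to a constant factor in the density, no family needs more.

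Bazzi's theorem (\cite{Baz,Raz}), as refined by Tal (\cite{Tal}), shows that at density $1/2$ independence of order $O(\log m\cdot\log(m/\varepsilon))$ determines the probability of an $m$-term DNF formula within $\varepsilon$. Unlike our results, it needs neither monotonicity nor a change of density. On the other hand, its error is additive, and for $m=2^{\Theta(k)}$ it asks for independence of order at least $k^2$.

Several of our ingredients have precedents. The likelihood ratio and the idea of truncating its second moment come from \cite{MNSZ}. Splitting an event according to the first satisfied term is used in \cite{Raz}. Lemma~\ref{l:null} is a monotone analogue, valid at all densities, of the estimates behind the decision list compression theorem of Lovett, Wu, and Zhang (\cite{LWZ}). The use of noise to damp high degrees under bounded independence is familiar from \cite{HLV}. Projection onto low degrees also appears in \cite{She}, where it is applied to the indicator of failure. The bound \eqref{e:PP} is due to \cite{PP}.

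\subsection{The direct second moment method}\label{ss:direct}

Under full independence, the function $G$ in \eqref{e:pointwise} is itself concentrated.

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Use the notation of \S\ref{ss:trunc} with $r=4p_c$, so that $\Q_r(\cF)\ge15/16$. Choose $C_\delta$ so large that $p\ge C_\delta p_c$ implies $u\le10^{-6k}$. Let $f$ and $H$ be as in Lemma~\ref{l:inverse}, and put $G=T(\cZ f)$. Then $G$ vanishes outside $\cF$, and $\deg G\le k+2d\le(1+\delta)k$.

By \eqref{e:highcoef}, Lemma~\ref{l:mult} applies to $g=u^{-4}\cZ^{>d}$. It gives $\|G-H\|_p\le\|\cZ^{>d}f\|_q\le20^ku$. Hence
\[
\|G-1\|_p\le\big(1/16+405^ku\big)^{1/2}+20^ku<0.3\,.
\]
In particular $G\ne0$, and
\[
1-\frac{(\E_{\Q_p}G)^2}{\E_{\Q_p}(G^2)}=\min_{z\in\mathbb R}\|zG-1\|_p^2<0.1\,.\qedhere
\]
\end{proof}

To see that $\delta$ must be positive, let $\sA$ consist of the perfect matchings of $K_n$ with $n$ even. Here $k=n/2$ and $p_c\asymp(\log n)/n$ by \cite{ER}. Suppose that $G$ vanishes outside $\cF$. By M\"obius inversion, its coefficient on $\one\{S\subseteq Y\}$ is zero for every $S\notin\cF$. If also $\deg G\le k$, then $G$ is a linear combination of the indicators of perfect matchings.

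Averaging such a $G$ over all permutations of the vertices preserves its mean and does not increase its second moment. The average is a multiple of $\cZ_{\pi,p}$ with $\pi$ uniform. That function has mean one, and it is shown in \cite[\S3.3]{MNSZ} that its second moment diverges for $p\asymp(\log n)/n$. So no choice of weights on the matchings, even with signs, makes the method succeed within a constant factor of $p_c$.

\subsection{The example of disjoint blocks}\label{ss:blocks}

For completeness, we show by a standard parity construction that the orders $k$ and $2k$ cannot be lowered. Let $\sA$ consist of $M$ blocks of size $k$ which partition $X$, and let $p\le1/2$. On the subsets $B$ of one block, define
\[
\mu_\tau(B)=p^{|B|}(1-p)^{k-|B|}+(-1)^{k-|B|}\tau\,.
\]
This is a probability measure for $\tau=\tau_-=-p^k$ and for $\tau=\tau_+=p^{k-1}(1-p)$. A sample from $\mu_\tau$ contains each proper subset $S$ of the block with probability $p^{|S|}$. It equals the whole block with probability $p^k+\tau$, which is $0$ for $\tau_-$ and $p^{k-1}$ for $\tau_+$.

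First let $\tau=\tau_+$ with probability $p$ and $\tau=\tau_-$ otherwise, so that $\E\tau=0$. Given $\tau$, sample the blocks independently from $\mu_\tau$, and let $\bV$ be the union of the samples. A set of size at most $2k-1$ contains at most one whole block, so $\bV$ is $(2k-1)$-wise independent with density $p$. We have $\PP(\bV\in\cF)\le p$ for every $M$, although $p_c\to0$ as $M\to\infty$. Thus Corollary~\ref{cor:threshold}(a) fails at order $2k-1$.

Next let $k\ge2$ and $M=\lceil3p^{1-k}\rceil$, and sample the blocks independently from $\mu_{\tau_+}$. The resulting set $\bW$ is $(k-1)$-wise independent with density $p$, and $\PP(\bW\in\cF)\ge1-e^{-3}$. A union bound gives $Mp_c^k\ge1/2$, so $p_c/p\ge(8p)^{-1/k}$, which tends to infinity as $p\to0$. Thus Corollary~\ref{cor:threshold}(b) fails at order $k-1$.

\end{document}
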